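# The Remez penalty smoothing algorithm without level boundedness: critical regularization exponents under Slater's condition

Claude

*Autonomous unpublished manuscript*

Auslender, Goberna and López proved that their Remez penalty smoothing algorithm for min-max convex semi-infinite programs generates a bounded sequence with optimal limit points, provided the objective is level bounded on the feasible set and the starting index sets are suitably chosen. We remove both requirements for solvable problems with a Slater point and polynomially growing gradients. The regularization parameter must decrease regularly and slowly, and the other errors must be controlled by it. Under slightly stronger conditions on the parameters, the whole sequence converges to the least-norm solution, with a rate for the objective value and the constraint violation. For uniformly bounded gradients and regularization parameters $(k+1)^{-a}$, we determine the largest exponent $a$ that guarantees boundedness, in each dimension $n\ge2$ and for two levels of accuracy in the subproblems.

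*Key words:* convex semi-infinite programming; penalty methods; smoothing methods; Tikhonov regularization; duality

*MSC Subject Classification:* Primary: 90C34, 90C25; Secondary: 52A27

## 1. Introduction

Let $Q\subset\mathbb R^n$, $n\ge2$, be closed and convex, and let $T_1,T_2$ be nonempty compact metric spaces. Let $f$ and $g$ be continuous real functions on $T_1\times Q$ and $T_2\times Q$ such that all the functions $f_t:=f(t,\cdot)$ and $g_t:=g(t,\cdot)$ are convex and $\mathcal C^1$ on $Q$. The problem under study is

$$(P)\qquad v(P)=\inf\{F(x)\mid x\in C\},\tag{1}$$

where $F:=\max_{t\in T_1}f_t$, $G:=\max_{t\in T_2}g_t$ and $C:=\{x\in Q:G(x)\le0\}$. We write $S_P$ for its set of solutions.

The algorithm RPSALG of Auslender, Goberna and López [3] works with finite subsets of $T_1$ and $T_2$. At iteration $k$ it smooths the finite maximum, penalizes the finitely many constraints, adds $\epsilon_k\|x\|^2$, and minimizes the result up to a tolerance $\eta_k$. It then enlarges each subset by an index that is nearly maximal at the point $x^k$ just found. The main theorem of [3] (Theorem 3.1 there) states that $\{x^k\}$ is bounded and has its limit points in $S_P$, under the assumption

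$(A_1)$ $F$ is level bounded on $C$, that is, $S_P$ is nonempty and compact.

It also requires starting subsets for which the discretized problem is already level bounded. Such subsets exist, but [3] gives no general way to find them.

We replace $(A_1)$ by $S_P\ne\emptyset$, which the conclusion itself implies, and we allow arbitrary starting subsets. In exchange we assume Slater's condition and polynomial growth of the gradients, and we show that neither can simply be omitted. The behavior of the algorithm then depends on how fast $\epsilon_k$ tends to zero. Define

$$\kappa_n:=\sum_{i=1}^{n-1}2^{-\lceil i/2\rceil}=\underbrace{\tfrac12+\tfrac12+\tfrac14+\tfrac14+\tfrac18+\cdots}_{n-1\text{ terms}}<2.\tag{2}$$

Suppose that $\epsilon_k=(k+1)^{-a}$, and that the smoothing, penalization and maximization errors are controlled by $\eta_k$. Then the iterates are bounded on every solvable problem in $\mathbb R^n$ with a Slater point and uniformly bounded gradients

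- if and only if $a\le 2/(n-1)$, when $\eta_k=\epsilon_k$ as in [3];
- if and only if $a\le1/\kappa_n$, when $\eta_k=O(\epsilon_k/k^2)$.

For $n=2,3,4,5,6,\dots$ the second threshold is $2,1,\frac45,\frac23,\frac8{13},\dots$, and it decreases to $\frac12$. In the second case, if $a<1/\kappa_n$, the whole sequence converges to the solution of least norm, and we obtain error estimates for the last iterate. No such conclusions are given in [3], even under $(A_1)$.

The proof counts the cuts of a given depth that can be made along a path of bounded quadratic variation. This count is established in Section 2. Section 3 contains the convergence theorem, followed in Comment 1 by a comparison with earlier work. Section 4 treats the dual sequence, and Section 5 proves that the two thresholds are exact.

## 2. Preliminaries

We write $s^+:=\max\{s,0\}$ and $d:=n-1$, and $\varphi^*$ is the conjugate of a convex function $\varphi$. In this section $c$ denotes positive constants that depend only on $n$. The *2-variation* of a finite sequence is

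$$V(\xi_1,\dots,\xi_N):=\max_{k_0<k_1<\dots<k_J}\Big(\sum_{j=1}^J\|\xi_{k_j}-\xi_{k_{j-1}}\|^2\Big)^{1/2}.$$

It satisfies the triangle inequality and is at least the diameter of the sequence. It does not increase on passing to a subsequence or to an orthogonal projection.

We use a standard consequence of Borell's lemma [5, Theorem 2.4.6]. There is an absolute constant $\beta\ge1$ such that every random vector $a$ with a log-concave density satisfies

$$\mathbb E|\langle a-\mathbb Ea,v\rangle|^3\le\beta\,\big(\mathbb E\langle a-\mathbb Ea,v\rangle^2\big)^{3/2}\quad\forall v.\tag{3}$$

The first lemma attaches a local norm to a polyhedral function. Estimate (4) is the basic property of self-concordant functions [10]. The idea of obtaining self-concordance from moments of log-concave measures is taken from Bubeck and Eldan [6].

**LEMMA 2.1** *Let $\varphi$ be the maximum of finitely many affine functions on $\mathbb R^d$ whose gradients have convex hull $[-1,1]^d$. Set*

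$$\psi(\xi):=\log\int_{[-1,1]^d}\exp(\langle a,\xi\rangle-\varphi^*(a))\,da,\qquad\|v\|_\xi^2:=\langle\nabla^2\psi(\xi)v,v\rangle.$$

*Then $\nabla\psi(\xi)\in[-1,1]^d$ and $\nabla^2\psi(\xi)$ is positive definite. If $\|v\|_\xi\le1/\beta$, then*

$$\tfrac12\|w\|_\xi\le\|w\|_{\xi+v}\le2\|w\|_\xi\quad\forall w,\tag{4}$$

$$\varphi(\xi+v)+\varphi(\xi-v)-2\varphi(\xi)\le(4d+12)\|v\|_\xi.\tag{5}$$

*Proof.* 1) The function $\varphi^*$ is polyhedral with domain $[-1,1]^d$. Let $a$ have the log-concave density proportional to the integrand. The first three derivatives of $\psi$ at $\xi$ are the mean, the covariance and the third central moment of $a$. This gives the first assertion. By (3) and Hölder's inequality, it also gives

$$|D^3\psi(\xi)[w,w,v]|\le\beta\|w\|_\xi^2\|v\|_\xi.$$

Let $v,w\neq0$. The derivative of $s\mapsto1/\|v\|_{\xi+sv}$ is at most $\beta/2$ in absolute value, so $\beta\|v\|_{\xi+sv}\le2/(2-s)$ on $[0,1]$. Hence $|\frac d{ds}\log\|w\|^2_{\xi+sv}|\le2/(2-s)$. The integral of this bound over $[0,1]$ is $\log4$, and (4) follows.

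2) We claim that every $a^0\in\partial\varphi(\xi)$ satisfies

$$|\langle a^0-\nabla\psi(\xi),w\rangle|\le(d+1)\|w\|_\xi\quad\forall w.\tag{6}$$

The density of $a$ is maximal at $a^0$. It is therefore a mixture of uniform densities on convex bodies containing $a^0$, namely its superlevel sets. Polar coordinates centered at $a^0$ give the classical representation $a-a^0=UZ$ (cf. [12]), where $U$ has density $d\,s^{d-1}$ on $[0,1]$ and is independent of $Z$. For $X:=\langle a-a^0,w\rangle$ we get

$$\mathbb EX^2\ge\frac{\mathbb EU^2}{(\mathbb EU)^2}(\mathbb EX)^2=\frac{(d+1)^2}{d(d+2)}(\mathbb EX)^2.$$

Thus $(\mathbb EX)^2\le d(d+2)\operatorname{Var}X$, which implies (6).

3) Take $a^\pm\in\partial\varphi(\xi\pm v)$. The left side of (5) is at most $\langle a^+-a^-,v\rangle$. By (6) at $\xi\pm v$ and by (4), this is at most

$$4(d+1)\|v\|_\xi+\int_{-1}^1\|v\|^2_{\xi+sv}\,ds\le4(d+1)\|v\|_\xi+8\|v\|_\xi^2.$$

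Since $\|v\|_\xi\le1$, (5) follows. $\square$

**LEMMA 2.2** *Let $\xi_1,\dots,\xi_N\in\mathbb R^d$, let $\ell_1,\dots,\ell_N$ be affine functions with gradients in $[-1,1]^d$, and let $\varphi:=\max_k\ell_k$. Suppose that*

$$\varphi(\xi_k)-\ell_k(\xi_k)\le1\quad\forall k,\qquad\varphi(\xi_l)-\ell_k(\xi_l)\ge3\quad\forall k<l.\tag{7}$$

*Let $R>1$. If $\{\xi_k\}$ has diameter at most $R$, then $N\le cR^{d/2}$. If its 2-variation is at most $R$, then $N\le cR^{\kappa_n}$.*

*Proof.* 1) Replace $\varphi$ by $\max\{\varphi,\|\cdot\|_1-M\}$, with $M$ so large that the values $\varphi(\xi_k)$ do not change. Lemma 2.1 then applies.

Let $k<l$ and $v:=\xi_l-\xi_k$. Since $\varphi\ge\ell_k$, (7) gives

$$\varphi(\xi_k+v)+\varphi(\xi_k-v)-2\varphi(\xi_k)\ge1.$$

By (5), $\|\xi_l-\xi_k\|_{\xi_k}\ge6c_0$, where $6c_0:=\min\{1/\beta,1/(4d+12)\}$. Consequently the ellipsoids $E_k:=\{\xi:\|\xi-\xi_k\|_{\xi_k}\le c_0\}$ are pairwise disjoint. Indeed, a common point of $E_k$ and $E_l$ and two applications of (4) would give $\|\xi_l-\xi_k\|_{\xi_k}\le c_0+4c_0$.

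2) Write the eigenvalues of $\nabla^2\psi(\xi_k)$ as $s_{ki}^{-2}$, with $s_{ki}=R^{\sigma_{ki}}$, $i=1,\dots,d$. Fix $r=R^\tau$ with $0<\tau\le1$. Let $E_k'\subset E_k$ be the ellipsoid with the same center and principal directions, and with semiaxes $c_0\min\{s_{ki},r\}$.

The map $\Theta(\xi):=\xi/r+\nabla\psi(\xi)$ is injective, so the sets $\Theta(E_k')$ are disjoint. By (4), its Jacobian determinant on $E_k$ is at least $4^{-d}\prod_i(r^{-1}+s_{ki}^{-2})$. For $s=R^\sigma$ we have

$$\min\{s,r\}(r^{-1}+s^{-2})\ge R^{-e(\tau,\sigma)},\qquad e(\tau,\sigma):=(\min\{\sigma,\tau-\sigma\})^+,$$

because the left side is at least $1$ when $s\ge r$, and equals $R^{\sigma-\tau}+R^{-\sigma}$ otherwise. Therefore

$$R^{-\sum_ie(\tau,\sigma_{ki})}\le c\operatorname{vol}\Theta(E_k').$$

If some of the points $\xi_k$ lie in a ball of radius $r$, the corresponding sets $\Theta(E'_k)$ lie in a ball of radius $2+\sqrt d$. The sum of the left sides over these points is then at most $c$. Taking $\tau=1$ and using $e(1,\sigma)\le\frac12$, we obtain the first assertion.

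3) Suppose now that the 2-variation is at most $R$. Cut the sequence into runs, opening a new run at the first point whose distance from the first point of the current run exceeds $r$. There are at most $1+R^2/r^2$ runs, so part 2) gives

$$\sum_{k=1}^NR^{-\sum_ie(\tau,\sigma_{ki})}\le cR^{2-2\tau}.\tag{8}$$

Put $m:=\lceil d/2\rceil$ and $\tau_j:=2^{-j}$ for $0\le j<m$. Take the weights $\omega_0:=2^{1-m}$ and $\omega_j:=2^{j-m}$ for $1\le j<m$. Then $\sum_j\omega_j=1$ and $\sum_j\omega_j\tau_j=(m+1)2^{-m}$.

The function $\sigma\mapsto\sum_j\omega_je(\tau_j,\sigma)$ is piecewise affine and vanishes outside $(0,1)$. At each of its possible breakpoints $2^{-l}$, $1\le l\le m$, it equals $2^{-l}\sum_{j<l}\omega_j=2^{-m}$. Hence it never exceeds $2^{-m}$. Hölder's inequality and (8) yield

$$NR^{-d2^{-m}}\le\sum_k\prod_j\Big(R^{-\sum_ie(\tau_j,\sigma_{ki})}\Big)^{\omega_j}\le cR^{2-(2m+2)2^{-m}}.$$

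Finally, $2-(2m+2-d)2^{-m}=\kappa_n$, both for $d=2m$ and for $d=2m-1$. $\square$

The following proposition is the form in which the count will be used.

**PROPOSITION 2.1** *Let $x_1,\dots,x_N\in\mathbb R^n$ have diameter $D$ and 2-variation $V$. Let $h>0$, and let $\ell_1,\dots,\ell_N$ be affine functions with $\|\nabla\ell_k\|\le L$ such that*

$$\ell_k(x_k)\ge h\quad\forall k,\qquad\ell_l(x_k)\le1.1\,\ell_k(x_k)\quad\forall k,l,\qquad\ell_k(x_l)\le0\quad\forall k<l.\tag{9}$$

*Then $N\le1+c(LD/h)^{(n-1)/2}$ and $N\le1+c(LV/h)^{\kappa_n}$.*

*Proof.* For $k<N$ set $\alpha_k:=\|\nabla\ell_k\|_\infty$. Since $\ell_k(x_N)\le0$, we have $h\le\ell_k(x_k)\le\sqrt n\,\alpha_kD$. Classify these indices by a coordinate of $\nabla\ell_k$ of absolute value $\alpha_k$, by its sign, and by the integers $i,j\ge0$ such that

$$1.1^ih\le\ell_k(x_k)<1.1^{i+1}h,\qquad1.1^{-j-1}L<\alpha_k\le1.1^{-j}L.$$

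Consider a nonempty class and put $w:=1.1^{i+j}h/L$, so that $w\le\sqrt nD$. After permuting and reflecting coordinates, we can write $x_k=(\xi_k,s_k)\in\mathbb R^d\times\mathbb R$ and $\ell_k(\xi,s)=\alpha_k(\tilde\ell_k(\xi)-s)$, with $\nabla\tilde\ell_k\in[-1,1]^d$. For $k,l$ in the class, (9) gives

$$\tilde\ell_k(\xi_k)-s_k\ge w,\qquad\tilde\ell_l(\xi_k)-s_k\le1.1^3w\le\tfrac43w,\qquad\tilde\ell_k(\xi_l)-s_l\le0\ \text{ if }k<l.$$

Hence (7) holds within the class once variables and values are multiplied by $3/w$.

Let $(S,\kappa)$ be $(D,d/2)$ or $(V,\kappa_n)$. By Lemma 2.2 with $R=3\sqrt nS/w\ge3$, the class has at most $c(LS/h)^\kappa1.1^{-(i+j)\kappa}$ elements. Summing over the classes completes the proof. $\square$

**REMARK 2.1** The exponent $(n-1)/2$ is that of Dudley's theorem on polyhedral approximation [7], and the use of $\Theta$ is a variant of his argument. Counting by the volumes of a local region and of its polar is an idea of Arya, da Fonseca and Mount [1]. The additional step here is to combine the scales $R,R^{1/2},R^{1/4},\dots$ through the 2-variation.

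## 3. Convergence of the Remez-type algorithm without level boundedness

As in [3], let $\theta:\mathbb R\to\mathbb R_+$ be $\mathcal C^1$, convex, nondecreasing and nonconstant, with $\theta(s)\to0$ as $s\to-\infty$. Let $\epsilon_k,\eta_k,p_k,\gamma_k,\delta_k$ be positive, and let $\mu_k\ge0$. For finite sets $T_i^k\subset T_i$ define

$$\tilde F^k:=\frac1{p_k}\log\sum_{t\in T_1^k}\exp(p_kf_t),\qquad\tilde G^k:=\frac{\gamma_k}{|T_2^k|\delta_k}\sum_{t\in T_2^k}\theta(\delta_kg_t),\qquad H^k:=\tilde F^k+\tilde G^k+\epsilon_k\|\cdot\|^2.$$

**Algorithm RPSALG**

*Initialization:* Take any nonempty finite sets $T_i^0\subset T_i$, $i=1,2$, and $k=0$.

*Step 1.* Find $x^k\in Q$ with $H^k(x^k)\le\inf_QH^k+\eta_k$.

*Step 2.* Find $t_i^{k+1}\in T_i$ with $f(t_1^{k+1},x^k)\ge F(x^k)-\mu_k$ and $g(t_2^{k+1},x^k)\ge G(x^k)-\mu_k$.

*Step 3.* Put $T_i^{k+1}:=T_i^k\cup\{t_i^{k+1}\}$, increase $k$ by one, and return to Step 1.

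In [3], $\eta_k=\epsilon_k$ and $p_k$ is of order $\log^2k$. Our assumptions on the data are:

$(A_2)$ Some $u\in Q$ satisfies $G(u)<0$.

$(A_3)$ For some $L>0$ and $\nu\ge0$, all the gradients $\nabla f_t(x)$ and $\nabla g_t(x)$, $x\in Q$, have norm at most $L(1+\|x\|)^\nu$.

Throughout this section the parameters satisfy, for some $b\ge1$,

$$\epsilon_k\to0,\qquad\epsilon_{k+1}\le\epsilon_k,\qquad\epsilon_j\le(k/j)^b\epsilon_k\quad(1\le j\le k),\tag{10}$$

$$\mu_k+\frac{\log(k+1)}{p_k}+\frac{\gamma_k}{\delta_k}=O(\eta_k),\qquad\frac{\epsilon_k\gamma_k}k\to+\infty.\tag{11}$$

They also satisfy one of the following accuracy conditions, which fixes the exponent $\kappa$:

(a) $\eta_k=O(\epsilon_k)$, and $\kappa:=(n-1)/2$.

(b) $\eta_k=O(\epsilon_k/k^2)$, and $\kappa:=\kappa_n$.

In this section $c$ denotes positive constants that do not depend on the iteration. Put

$$F^k:=\max_{t\in T_1^k}f_t,\qquad G^k:=\max_{t\in T_2^k}g_t,\qquad v_k:=\min\{F^k(x)+\epsilon_k\|x\|^2\mid x\in Q,\ G^k(x)\le0\},$$

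and let $y^k$ be the unique point at which $v_k$ is attained.

**LEMMA 3.1** *Assume $(A_2)$. Then $v_k\ge-c/\epsilon_k$ and, for all large $k$,*

$$G^k(x^k)^++\epsilon_k\|x^k-y^k\|^2\le c\eta_k,\qquad F^k(x^k)+\epsilon_k\|x^k\|^2\le v_k+c\eta_k.\tag{12}$$

*Moreover, every limit point of $\{x^k\}$ belongs to $S_P$.*

*Proof.* 1) The functions $F^k$ have a common affine minorant on $Q$, whence $v_k\ge-c/\epsilon_k$. Slater's condition provides a Lagrange multiplier $\lambda_k\ge0$ for the constraint $G^k\le0$ [14, Corollary 28.2.1]. By strong convexity,

$$F^k(x)+\lambda_kG^k(x)+\epsilon_k\|x\|^2\ge v_k+\epsilon_k\|x-y^k\|^2\quad\forall x\in Q.\tag{13}$$

Taking $x=u$ shows that $\lambda_k\le c/\epsilon_k$.

Choose $s_0\ge0$ with $\theta'(s_0)>0$. Then $\theta(s)\ge\theta'(s_0)(s^+-s_0)$ for all $s$. Since $|T_i^k|=O(k)$, condition (11) gives, for large $k$,

$$\tilde G^k\ge(\lambda_k+1)(G^k)^+-c\eta_k,\qquad\tilde G^k(y^k)\le\theta(0)\gamma_k/\delta_k\le c\eta_k,$$

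and $0\le\tilde F^k-F^k\le(\log|T_1^k|)/p_k\le c\eta_k$. From $H^k(x^k)\le H^k(y^k)+\eta_k$ we deduce

$$F^k(x^k)+(\lambda_k+1)G^k(x^k)^++\epsilon_k\|x^k\|^2\le v_k+c\eta_k.$$

This contains the second inequality in (12). Combined with (13) at $x=x^k$, it gives the first.

2) Let $x^{k_j}\to\bar x$. By Step 2 and the uniform continuity of $f$ on compact sets,

$$F^{k_{j+1}}(x^{k_{j+1}})\ge f(t_1^{k_j+1},x^{k_{j+1}})\ge F(x^{k_j})-\mu_{k_j}-o(1)\to F(\bar x).$$

The same argument applies to $G$. Also $v_k\le F(x)+\epsilon_k\|x\|^2$ for each $x\in C$. Passing to the limit in (12), we get $G(\bar x)\le0$ and $F(\bar x)\le v(P)$. $\square$

When $S_P\ne\emptyset$, let $x^*$ be its element of least norm, and let $x(\epsilon)$ minimize $F+\epsilon\|\cdot\|^2$ on $C$. Comparing $x(\epsilon)$ with $x^*$ gives the classical relations

$$\|x(\epsilon)\|\le\|x^*\|,\qquad0\le F(x(\epsilon))-v(P)\le\epsilon\|x^*\|^2,\qquad\lim_{\epsilon\to0}x(\epsilon)=x^*.\tag{14}$$

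**THEOREM 3.1** *Suppose that $S_P\ne\emptyset$ and that $(A_2)$ and $(A_3)$ hold. Let the parameters satisfy (10), (11) and one of (a), (b). Assume that*

$$\text{either}\quad\nu<1\ \text{ and }\ \liminf_{k\to\infty}k\epsilon_k^\kappa>0,\qquad\text{or}\quad\nu>1\ \text{ and }\ k\epsilon_k^{\nu\kappa}\to+\infty.\tag{15}$$

*Then, whatever the starting sets:*

*(i) The sequence $\{x^k\}$ is bounded and its limit points belong to $S_P$.*

*(ii) With $\zeta_k:=\max_{k/2\le j\le k}(\eta_j/\epsilon_j)^{1/2}$ and $e_k:=(k\epsilon_k^\kappa)^{-1/(1+\kappa)}+\zeta_k$, one has*

$$\|x^k-x(\epsilon_k)\|=O(e_k),\qquad|F(x^k)-v(P)|+G(x^k)^+=O(\epsilon_k+e_k).$$

*(iii) If $k\epsilon_k^\kappa\to+\infty$ and $\eta_k/\epsilon_k\to0$, then $x^k\to x^*$.*

Data with $\nu=1$ are covered, since they satisfy $(A_3)$ for every $\nu>1$.

*Proof.* We show that a large error at iteration $K$ forces deep cuts at many preceding iterations, and we count these cuts with Proposition 2.1.

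1) Fix a large $K$. Put $\epsilon:=\epsilon_K$, $z:=x(\epsilon)$, $\rho:=1+\|x^*\|$ and

$$\Delta_k:=F(z)+\epsilon_k\|z\|^2-v_k\qquad(k\le K).$$

By (13) at $x=z$, Lemma 3.1 and (14),

$$\epsilon_k\|y^k-z\|^2\le\Delta_k\le c/\epsilon.\tag{16}$$

Define $r=r(K)\ge0$ by $\Delta_K=\epsilon r^2$. Then $\|y^K-z\|\le r$, and (12) gives

$$\|x^K-z\|\le r+c\zeta_K.\tag{17}$$

In parts 2)–4) we assume that

$$r\ge A\zeta_K+1/K,\tag{18}$$

where $A$ is a large constant, independent of $K$, chosen in part 3).

2) Set

$$\vartheta:=\frac r{4(r+2\rho)},\qquad W:=\Big\{k:\Big(1-\frac\vartheta{2b}\Big)K\le k\le K\Big\}.$$

Then $\vartheta\le\frac14$, $\vartheta\rho\le r/8$ and $W\subset[K/2,K]$. By (10) and Bernoulli's inequality, $\epsilon\le\epsilon_k\le(1+\vartheta)\epsilon$ on $W$. Moreover,

$$s\ge r,\ \ \|y-z\|\le s\quad\Longrightarrow\quad\|y\|^2-\|z\|^2\le s(s+2\rho)\le s^2/(4\vartheta).\tag{19}$$

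For $j<k$ in $W$, apply (13) with index $j$ at $x=y^k$. Since $F^j\le F^k$ and $G^j(y^k)\le0$, we obtain

$$\epsilon\|y^k-y^j\|^2\le\Delta_j-\Delta_k+(\epsilon_j-\epsilon_k)(\|y^k\|^2-\|z\|^2).\tag{20}$$

Taking $k=K$ and using (19), we get $\Delta_j\ge\frac34\epsilon r^2$ for all $j\in W$. Thus $W$ is the union of the sets

$$W_i:=\{k\in W:\tfrac12\epsilon r_i^2\le\Delta_k<2\epsilon r_i^2\},\qquad r_i:=2^ir,\quad i\ge0.$$

By (16), $\|y^k-z\|\le\sqrt2r_i$ on $W_i$, and $W_i$ is empty unless $r_i\le c/\epsilon$.

Now sum (20) along any increasing chain in $W_i$. The differences $\Delta_j-\Delta_k$ add up to at most $2\epsilon r_i^2$. By (19), the remaining terms add up to at most $\epsilon r_i^2/2$. Hence $\{y^k\}_{k\in W_i}$ has 2-variation at most $2r_i$.

3) Let $\lambda\ge0$ be a Lagrange multiplier for the constraint $G\le0$ in the problem defining $z$. Put

$$\Phi(x):=F(x)+\lambda G(x)-F(z)+2\epsilon\langle z,x-z\rangle.$$

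The analogue of (13) for that problem reads $\Phi\ge0$ on $Q$. Evaluating it at $u$ and using (14) gives $\lambda\le c$.

Define $\Phi^k$ in the same way, with $F^k(x)+\lambda G^k(x)$ in place of $F(x)+\lambda G(x)$. For $k\in W$, (12) yields

$$\begin{aligned}\Phi^k(x^k)&\le-\Delta_k-\epsilon_k\|x^k-z\|^2-2(\epsilon_k-\epsilon)\langle z,x^k-z\rangle+c\eta_k\\&\le-\Delta_k+\epsilon\vartheta^2\rho^2+c\eta_k\le-\Delta_k+\epsilon r^2/64+c\eta_k.\end{aligned}$$

Fix $i$ with $W_i\ne\emptyset$ and put $h:=\epsilon r_i^2/4$. By (18), $\eta_k\le2\epsilon r^2/A^2$ on $W$. We can therefore choose $A$, independently of $K$ and $i$, so that

$$\Phi^k(x^k)\le-h,\qquad(1+\lambda)\mu_k\le h/11,\qquad\|x^k-y^k\|\le r/2\qquad\forall k\in W_i.\tag{21}$$

In particular, $\|x^k-z\|\le2r_i$ on $W_i$.

For $k\in W_i$, let $\ell_k$ be the linearization at $x^k$ of the convex function

$$f(t_1^{k+1},\cdot)+\lambda g(t_2^{k+1},\cdot)-F(z)+2\epsilon\langle z,\cdot-z\rangle+h.$$

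On $Q$ we have $\ell_k\le\Phi+h$, and $\ell_k\le\Phi^l+h$ for $l>k$. By Step 2 and (21), for $k,l\in W_i$,

$$\ell_k(x^k)\ge\tfrac{10}{11}\big(\Phi(x^k)+h\big)\ge\tfrac{10}{11}\max\{h,\ell_l(x^k)\},\qquad\ell_k(x^l)\le0\ \text{ if }k<l.$$

Thus (9) holds with $10h/11$ in place of $h$. By $(A_3)$, $\|\nabla\ell_k\|\le c(1+r_i)^\nu$.

4) The sequence $\{x^k\}_{k\in W_i}$ has diameter at most $4r_i$. In case (b), its 2-variation is also at most $cr_i$. Indeed, (12) then gives $\|x^k-y^k\|\le c/K$ on $W$, and (18) gives $|W|\le rK+1\le2r^2K^2$. So $\{x^k-y^k\}_{k\in W_i}$ has 2-variation at most $cr$, and we add the bound of part 2).

In both cases Proposition 2.1 gives

$$|W_i|\le1+c\Big(\frac{(1+r_i)^\nu}{\epsilon r_i}\Big)^\kappa.$$

The term $1$ can be absorbed because $\epsilon r_i\le c$. Since $|W|\ge\vartheta K/(2b)$, we conclude that

$$\min\{r,1\}\,K\epsilon^\kappa\le c\sum_{i:\,W_i\neq\emptyset}\Big(\frac{(1+r_i)^\nu}{r_i}\Big)^\kappa.\tag{22}$$

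5) Suppose that (18) holds and $r\ge1$. If $\nu<1$, the right side of (22) is at most $cr^{-(1-\nu)\kappa}$, so (15) gives $r\le c$. If $\nu>1$, it is at most $c\epsilon^{-(\nu-1)\kappa}$, which contradicts (15) for large $K$.

The sequence $\{\zeta_K\}$ is bounded, so $r\le c$ also when (18) fails. Hence $\{r(K)\}$ is bounded, and (17) and Lemma 3.1 prove (i).

Now that $\{x^k\}$ is known to be bounded, we have $\|\nabla\ell_k\|\le c$ in part 3). Thus (22) holds with $\nu=0$. As $r\le c$, it gives $r^{1+\kappa}K\epsilon^\kappa\le c$ whenever (18) holds. Since $1/K=O(e_K)$, we have $r(K)=O(e_K)$ in every case.

The first estimate in (ii) follows from (17). The second follows from the first and (14), because $F$ and $G$ are Lipschitz on bounded subsets of $Q$. Finally, (iii) follows from (ii) and (14). $\square$

**REMARK 3.1** The theorem applies to the tolerance and the smoothing of [3]. Take $\epsilon_k=\eta_k=\mu_k=1/\log(k+2)$, $p_k$ of order $\log^2k$, $\gamma_k=(k+1)^2$ and $\delta_k=(k+1)^3$. Then (i) holds for every solvable problem satisfying $(A_2)$ and $(A_3)$, whatever $n$ and $\nu$. If instead $S_P=\emptyset$, Lemma 3.1 shows that $\|x^k\|\to+\infty$.

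**REMARK 3.2** Take $\eta_k=\mu_k=(k+1)^{-3}$, $p_k=(k+1)^4$, $\gamma_k=(k+1)^2$ and $\delta_k=(k+1)^5$. Consider a solvable problem satisfying $(A_2)$, and $(A_3)$ with $\nu\le1$. Because $\kappa_n<2$, the choice $\epsilon_k=(k+1)^{-1/2}$ gives $x^k\to x^*$ in every dimension. The choice $\epsilon_k=(k+1)^{-1/(1+2\kappa_n)}$ gives $x^k\to x^*$ together with

$$|F(x^k)-v(P)|+G(x^k)^+=O\big(k^{-1/(1+2\kappa_n)}\big)=o(k^{-1/5}).$$

**Comment 1**

Theorem 3.1 of [3] needs neither $(A_2)$ nor $(A_3)$ and allows any positive $\epsilon_k\to0$, so our theorem does not contain it in full. Section 5 shows that restrictions of all three kinds become necessary once $(A_1)$ is abandoned. The later paper [2] deals with the implementation of RPSALG.

The closest result without level boundedness that we know is due to Okuno, Hayashi and Fukushima [11], who combine Tikhonov regularization with an exchange method under a Slater-type condition. Their method lowers the regularization parameter only after an inner loop has brought the constraint violation below a prescribed tolerance. In RPSALG the parameter changes after each cut, according to a schedule fixed in advance, and the difficulty is to prove that the cuts keep pace with it.

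Oustry and Cerulli [13] obtain $O(1/k)$ bounds for the objective gap and for the smallest constraint violation observed so far. They assume a strongly convex objective, affine constraints, a compact domain and a Slater point. Schmid and Poursanidis [15] also work on a compact set. Bigi and Tomassini [4] combine exact penalties with adaptive discretization for nonsmooth nonconvex problems and prove stationarity of cluster points; their exact penalty theorem assumes compactness.

## 4. Duality results

The dual convergence theorem [3, Theorem 4.2] extends as well. Suppose that $Q=\mathbb R^n$ and $|T_1|=1$, and that Step 1 is stopped when

$$\|\nabla H^k(x^k)\|\le2\sqrt{\epsilon_k\eta_k}.$$

By strong convexity, this rule guarantees the tolerance $\eta_k$. For a finite nonnegative Borel measure $\sigma$ on $T_2$, put $\mathcal L(x,\sigma):=F(x)+\int g_t(x)\,\sigma(dt)$. The dual problem $(D)$ consists in maximizing $\inf_x\mathcal L(x,\sigma)$ over such measures. Following [3], define

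$$\sigma^k:=\frac{\gamma_k}{|T_2^k|}\sum_{t\in T_2^k}\theta'(\delta_kg_t(x^k))\,\alpha_t,$$

where $\alpha_t$ is the unit mass at $t$.

**THEOREM 4.1** *In this setting, and under the hypotheses of Theorem 3.1, $\{\sigma^k\}$ is bounded in total variation. It has weak-star limit points, and all of them solve $(D)$.*

*Proof.* By Theorem 3.1(i), $F(x^k)\to v(P)$ and

$$\nabla_x\mathcal L(x^k,\sigma^k)=\nabla H^k(x^k)-2\epsilon_kx^k\to0.$$

Since $s\theta'(s)\ge\theta(s)-\theta(0)\ge-\theta(0)$, we have $\mathcal L(x^k,\sigma^k)\ge F(x^k)-\theta(0)\gamma_k/\delta_k$. Convexity and the boundedness of $\{x^k\}$ then give

$$\liminf_{k\to\infty}\mathcal L(x,\sigma^k)\ge v(P)\quad\forall x.$$

At $x=u$ this bounds $\sigma^k(T_2)$, so weak-star limit points exist. Any such point $\sigma$ is nonnegative and satisfies $\inf_x\mathcal L(x,\sigma)\ge v(P)$. It is optimal by weak duality. $\square$

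## 5. Sharpness of the exponents

We first build configurations that attain the second exponent of Lemma 2.2.

**LEMMA 5.1** *There is $c_n>0$ with the following property. For every $N\ge1$ there exist $\xi_1,\dots,\xi_N\in\mathbb R^d$ with 2-variation at most $1$, and a positive definite quadratic form $q$, such that*

$$\|\xi_k\|\le1,\qquad\|\nabla q(\xi_k)\|\le1,\qquad q(\xi_k-\xi_l)\ge c_nN^{-1/\kappa_n}\quad(k\ne l).$$

*Proof.* Let $m:=\lceil d/2\rceil$ and $R:=M^{2^m}$, where $M$ is the least positive integer for which $R^{\kappa_n}\ge N$. Then $R\le2^{2^m}N^{1/\kappa_n}$. Put $M_j:=R^{2^{-j}}$ for $0\le j\le m$.

Split $\xi\in\mathbb R^d$ into components $\xi^{(1)},\dots,\xi^{(m)}$ of dimension two, except that the last has dimension one when $d$ is odd. Let each coordinate of $\xi^{(j)}$ range over

$$(M_j/R)\{0,1,\dots,M_j-1\}\subset[0,M_{j-1}/R].$$

By (2), this grid has $R^{\kappa_n}$ points. Define $q(\xi):=R\sum_j\|\xi^{(j)}\|^2/M_j^2$. The partial derivatives of $q$ lie in $[0,2]$ on the grid, and $q(\xi-\xi')\ge1/R$ for distinct grid points.

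Order the values of $\xi^{(j)}$ by their first visit along a Hilbert curve filling $[0,M_{j-1}/R]^2$, or increasingly if $\xi^{(j)}$ is a scalar. The Hilbert curve is Hölder continuous with exponent $\frac12$. Hence one sweep through these values has squared 2-variation $O((M_{j-1}/R)^2)$.

Order the whole grid lexicographically, with $\xi^{(1)}$ varying most slowly. Component $j$ makes $\prod_{1\le i<j}M_i^2=(R/M_{j-1})^2$ sweeps. In any increasing chain, at most one link leaves each sweep, and its $j$th component has squared length at most $2(M_{j-1}/R)^2$. So each component has 2-variation $O(1)$.

It remains to keep the first $N$ points and to rescale the points and $q$ by factors depending only on $n$. $\square$

**THEOREM 5.1** *Let $\{\epsilon_k\}$ be positive and nonincreasing with limit zero, and suppose that $\log(k+1)/p_k\le\eta_k/2$ for all $k$. Let $\kappa:=(n-1)/2$ if $\eta_k\ge\epsilon_k$ for all $k$, and $\kappa:=\kappa_n$ otherwise.*

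*Then there is a problem $(P)$ with $Q=\mathbb R^n$, $g\equiv-1$ and $0\in S_P$, and a run of RPSALG with exact maximization in Step 2, such that*

$$\|x^k\|\to+\infty,\qquad\limsup_{k\to\infty}F(x^k)=+\infty.$$

*If $\epsilon_k=O(k^{-a})$ for some $a>1/\kappa$, the problem can be chosen to satisfy $(A_3)$ with $\nu=0$.*

*Proof.* We call the case $\eta_k\ge\epsilon_k$ for all $k$ *coarse*, and the other case *fine*. We prescribe the iterates first. Each function $f_{k+1}$ will then join two affine pieces, one making it maximal at $x^k$ and the other steering the next subproblem to $x^{k+1}$.

1) Fix $\Lambda\ge4\cdot10^4$. Put $k_1:=0$, and let $k_{i+1}$ be the least integer above $k_i$ with $\epsilon_{k_{i+1}}\le\epsilon_0\Lambda^{-2\lceil i/2\rceil}$. The blocks $I_i:=\{k_i,\dots,k_{i+1}-1\}$ are singletons for even $i$, and $\epsilon_k\le\epsilon_0\Lambda^{1-i}$ on $I_i$. Set

$$s_i:=10^i,\qquad B_i:=4s_i^4\epsilon_0\Lambda^{1-i},$$

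so that $B_{i+1}\le B_i/4$.

In the fine case, take points $\{\xi_k\}_{k\in I_i}$ and a form $q_i$ from Lemma 5.1. In the coarse case, take $|I_i|$ points of a uniform grid with mesh of order $s_i^{-1}|I_i|^{-1/d}$ in the ball of radius $1/(12s_i)$ about $0$, and $q_i:=\frac12\|\cdot\|^2$. In both cases, for some $c'_n\in(0,1]$,

$$q_i(\xi_k-\xi_l)\ge h_i\quad(k\ne l\text{ in }I_i),\qquad h_i:=\begin{cases}c'_ns_i^{-2}|I_i|^{-1/\kappa},&i\text{ odd},\\ s_i^2/2,&i\text{ even}.\end{cases}$$

Let $e$ be a unit vector of $\mathbb R^d$. For $k\in I_i$ and $(\xi,s)\in\mathbb R^d\times\mathbb R$ define

$$x^k:=\big(s_ie+\xi_k,\ s_i^2+2s_i\langle e,\xi_k\rangle+q_i(\xi_k)\big),$$

$$\ell_k(\xi,s):=2s_i\langle e,\xi\rangle-s_i^2-s+\langle\nabla q_i(\xi_k),\xi-s_ie\rangle-q_i(\xi_k).$$

We have $\|\xi_k\|\le1$, $\|\nabla q_i(\xi_k)\|\le1$ and $0\le q_i(\xi_k)\le\frac12$. It follows that $\|x^k\|\to+\infty$, that all the products $\langle x^k,x^l\rangle$ are positive, and that for $k,l\in I_i$

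$$\|x^k\|\le2s_i^2,\qquad\epsilon_k\|x^l\|^2\le B_i,\qquad\|x^k-x^l\|\le3s_i\|\xi_k-\xi_l\|,\qquad\|\nabla\ell_k\|\le3s_i.\tag{23}$$

Let $k\in I_i$. For $l\in I_i$, a direct computation gives $\ell_k(x^l)=-q_i(\xi_l-\xi_k)$. For $l\in I_j$ with $j\ne i$, put $D:=|s_i-s_j|\ge\max\{90,0.9s_i\}$; then

$$\ell_k(x^l)\le-D^2+3D+1\le-s_i^2/2.$$

Also $\ell_k(0)\le-0.9s_i^2$. Consequently

$$\ell_k(x^k)=0,\qquad\ell_k(x)\le-h_i\ \text{ if }x=x^l\text{ with }l\ne k,\text{ or if }\|x\|\le s_i/10.\tag{24}$$

2) For $k\in I_i$ put $y^k:=x^k$ and $\tau_k:=V(\xi_{k_i},\dots,\xi_k)^2\in[0,1]$ in the fine case. Put $y^k:=x^{k_i}$ and $\tau_k:=0$ in the coarse case. Define the affine functions

$$\pi_k(x):=B_i(\tau_k-3)+\epsilon_k\big(\|x-y^k\|^2-\|x\|^2\big).$$

By (23) and the positivity of the products $\langle y^k,x^l\rangle$,

$$-3B_i\le\pi_k(0)\le-B_i,\qquad\pi_k(x^l)\le-B_i\quad\forall l,\qquad\pi_k(x^k)\ge-4B_i.\tag{25}$$

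Moreover $\|\nabla\pi_k\|\le2B_i$. We claim that

$$\pi_k(x^l)\le\pi_l(x^l)\quad\forall k<l.\tag{26}$$

If $k$ and $l$ lie in different blocks, this follows from (25) and $B_{i+1}\le B_i/4$. Let $k,l\in I_i$. In the fine case, the definition of $V$ gives $\|\xi_l-\xi_k\|^2\le\tau_l-\tau_k$. Hence $\epsilon_k\|x^l-x^k\|^2\le B_i(\tau_l-\tau_k)$ by (23), and (26) follows from $\epsilon_k\ge\epsilon_l$. In the coarse case, it follows from $y^k=y^l$, $\|x^l-y^l\|\le\frac12<\|x^l\|$ and $\epsilon_k\ge\epsilon_l$.

3) Let $A_i:=\max\{12B_i/h_i,1/s_i\}$, and let $\omega_k:=A_i(\ell_k+h_i/2)$ for $k\in I_i$. Then $\omega_k(x^k)\ge6B_i$, while $\omega_k\le-6B_i$ at the other points listed in (24).

The function $\chi(s):=\sqrt{1+(s^+)^2}-1$ is convex and $\mathcal C^1$, with $0\le\chi'\le1$ and $(s-1)^+\le\chi(s)\le s^+$. Set $f_0:=\pi_0$, $f_\infty:=0$ and

$$f_{k+1}:=\pi_{k+1}+B_i\,\chi\big((\omega_k-\pi_{k+1})/B_i\big)\qquad(k\in I_i).$$

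These functions are convex and $\mathcal C^1$, and

$$\max\{\pi_{k+1},\omega_k-B_i\}\le f_{k+1}\le\max\{\pi_{k+1},\omega_k\}.\tag{27}$$

On every bounded set, $\pi_k\to0$ uniformly and eventually $\omega_k<0$. So $f_k\to0$ locally uniformly. Thus $f$ is continuous on $T_1\times\mathbb R^n$, where $T_1:=\{0,1,\dots,\infty\}$ is the one-point compactification of the nonnegative integers. Since $F\ge f_\infty=0$ and $F(0)=0$, we have $0\in S_P$.

4) Let $T_2$ be a singleton, so that $\tilde G^k$ is constant. Start from $T_1^0=\{0\}$, and suppose that $T_1^l=\{0,\dots,l\}$.

For $k<l$ with $k\in I_i$, (25) gives $\omega_k(x^l)\le-6B_i\le\pi_l(x^l)$. Together with (26) and (27), this shows that $F^l\ge\pi_l$, with equality at $x^l$. The function $\pi_l+\epsilon_l\|\cdot\|^2$ equals a constant plus $\epsilon_l\|\cdot-y^l\|^2$. Therefore

$$H^l(x^l)-\inf H^l\le\epsilon_l\|x^l-y^l\|^2+\log(l+1)/p_l\le\eta_l,$$

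and $x^l$ is admissible in Step 1.

By (24), (25) and (27), $f_{l+1}(x^l)>0$, while $f_t(x^l)\le0$ for every $t\ne l+1$. Hence Step 2 returns $l+1$, and by induction $\{x^k\}$ is a run of RPSALG. For even $i$,

$$F(x^{k_i})\ge A_ih_i/2-B_i\ge s_i/4-B_i\to+\infty.$$

5) Suppose finally that $\epsilon_k=O(k^{-a})$ with $a\kappa>1$. Choose $\Lambda$ so that also $\Lambda^{1-1/(a\kappa)}\ge10^7$.

If $|I_i|>1$, its last element $k$ satisfies $\epsilon_k>\epsilon_0\Lambda^{-i-1}$. Hence $|I_i|=O(\Lambda^{i/a})$, and for $k\in I_i$

$$\|\nabla\omega_k\|\le3+36s_iB_i/h_i=3+O\big(10^{7i}\Lambda^{-i+i/(a\kappa)}\big)=O(1).$$

At every point, $\nabla f_{k+1}$ is a convex combination of $\nabla\omega_k$ and $\nabla\pi_{k+1}$. So $(A_3)$ holds with $\nu=0$. $\square$

Theorems 3.1(i) and 5.1 together give the characterization announced in the Introduction.

**COROLLARY 5.1** *Let $\epsilon_k=(k+1)^{-a}$ with $a>0$. Assume (11) and $\log(k+1)/p_k\le\eta_k/2$ for all $k$. Consider the solvable problems in $\mathbb R^n$ that satisfy $(A_2)$, and $(A_3)$ with $\nu=0$.*

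*(i) If $\eta_k=\epsilon_k$, all runs of RPSALG on all these problems are bounded if and only if $a\le2/(n-1)$.*

*(ii) If $\eta_k=O(\epsilon_k/k^2)$, they are all bounded if and only if $a\le1/\kappa_n$.*

**REMARK 5.1** The first part of Theorem 5.1 shows that $(A_3)$ cannot be omitted from Theorem 3.1, however slowly $\epsilon_k$ decreases. The same is true of $(A_2)$.

Given any parameters as in Section 3, let $T_1,T_2$ be singletons and take

$$Q=\{x\in\mathbb R^2:x_1\ge1,\ |x_2|\le x_1\},\qquad F(x)=-x_2,\qquad G(x)=x_1\phi(x_2/x_1),$$

where $\phi(s):=\sum_{j\ge1}c_j((s-1/j)^+)^2$ and $0<c_j\le2^{-j}$. The gradients are bounded on $Q$, and $S_P=[1,\infty)\times\{0\}$.

Put $w^k:=\frac14(\epsilon_k^{-3/4},\epsilon_k^{-1/2})$, which lies in $Q$ for large $k$. The $j$th term of $\phi$ contributes to $G(w^k)$ for only finitely many $k$. We can therefore choose the $c_j$ so that $\delta_kG(w^k)\le1$ for all large $k$. Then

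$$F(x^k)\le H^k(w^k)+\eta_k\le-\tfrac18\epsilon_k^{-1/2}+\theta(1)\gamma_k/\delta_k+\eta_k\to-\infty,$$

so $\{x^k\}$ is unbounded.

**Comment 2**

In the fine case of Theorem 5.1, $x^k$ is the unique minimizer of $F^k+\epsilon_k\|\cdot\|^2$, and the maximizer in Step 2 is unique. The threshold $1/\kappa_n$ therefore cannot be raised by solving the unsmoothed subproblems exactly.

The functions $f_t$ in that construction are not affine, and we make no sharpness claim for linear semi-infinite programs. Nor do we claim that condition (15) for $\nu>1$, or the rate in Theorem 3.1(ii), is optimal.
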